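\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\bb}{\bm{b}}
\newcommand{\ww}{\bm{w}}
\newcommand{\zz}{\bm{z}}
\newcommand{\Sb}{\mathcal{S_B}}
\newcommand{\Sh}{\widehat{\mathcal{S}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Ph}{\widehat{\mathbf{P}}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\Mh}{\widehat{\mathbf{M}}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\Si}{\bm{\Sigma}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
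\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\title{Influence bounds the error of every equivariant\\ dimension reduction method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dimension reduction methods are often tuned by choosing the estimate that moves least when data are deleted, although a stable estimate need not be accurate. In this paper we determine when stability does imply accuracy. Split the sample into $V$ folds and refit with each fold deleted. Consider $p$ spherical predictors, any link function and any rotation equivariant method that returns a subspace of bounded dimension. We show that, with high probability, the squared distance from a direction to the central subspace is at most $1+o(1)$ times the sum of its squared distances to the refits. This holds for all directions simultaneously whenever $V=o(p/\log p)$. The confidence level is explicit and does not depend on the sample size, and the method need not be smooth or consistent. The result is sharp in three respects. The constant one is attained by slice weighted average regression. For each fixed $V$, the exponential rate of the failure probability is exact. With slightly more than $p$ folds, and so typically with leave-one-out deletion, a least squares estimator can be completely wrong while its influence tends to zero. We obtain finite-sample guarantees for choosing slices, weights, methods and the structural dimension by influence, and we extend the bound to elliptical predictors.
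\end{abstract}

\noindent\textbf{Keywords:} Dimension reduction, sample influence, jackknife, stability, Loomis--Whitney inequality.

\section{Introduction}

A regression with many predictors can often be summarized by a few of their linear combinations. For a response $Y$ and a predictor vector $\X\in\mathbb{R}^p$, the model of \citet{Li91} is
\begin{equation}\label{eq:model}
Y=f(\bm{\beta}_1^\top\X,\dots,\bm{\beta}_K^\top\X,\varepsilon),
\end{equation}
with an unknown link $f$ and an error $\varepsilon$ independent of $\X$. The target is the central subspace $\Sb=\mathrm{span}(\bm{\beta}_1,\dots,\bm{\beta}_K)$, of dimension $K$. Its estimators include ordinary least squares \citep[OLS,][]{LiDuan89}, sliced inverse regression \citep[SIR,][]{Li91} and sliced average variance estimation \citep[SAVE,][]{CookWeis91}. Least squares slopes computed within slices of the response are combined by \citet{Klock21} and by slice weighted average regression \citep[SWAR,][]{SWAR}.

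An analyst has to choose a method, its tuning parameters and a dimension, without being able to observe the error of any estimate. A common answer is to prefer the estimate that is least sensitive to the data. \citet{YeWeiss03} and \citet{Liquet12} measure this sensitivity by the bootstrap, and \citet{LuoLi16} combine it with eigenvalues to estimate $K$. \citet{SWAR} use the sample influence function to weight slices, and they propose minimum mean influence for choosing $K$ and the number of slices. Their simulations are encouraging, but they leave open how far the criterion can be trusted. The underlying question is whether small influence, observed on one data set, shows that an estimate is close to $\Sb$.

Existing results answer parts of this question. The jackknife overestimates variance on average for every statistic \citep{EfronStein81}, but an average says little about the sample at hand. Consistency of the jackknife requires regularity of the estimator \citep{ShaoWu89} and can fail in high dimensions \citep{ElKaroui18}. \citet{Bellec22} estimates the error of convex M-estimators in single-index models from the data. Procedures that allow general learners, such as those of \citet{Barber21} and \citet{Yu26}, concern prediction. \citet{Chakraborty26} study the opposite question of how much accuracy is lost by requiring stability. Closest to our work is the subspace stability selection of \citet{Taeb20}, which builds on \citet{MB10} and \citet{ShahSamworth13}. They average the projections obtained from complementary half samples, and bound the expected mass of the selected subspace that lies outside the true one. Their argument uses the independence of the two halves, which is lost when less than half of the data is deleted.

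We show that deletion influence gives a confidence bound for the error of every equivariant method. Let $\bP$ be the projection onto $\Sb$, and let $\Ph_{(v)}$ be the projection onto the estimate computed without the $v$th of $V$ folds. For spherical predictors and $0<t<1$, we prove the matrix inequality
\begin{equation}\label{eq:main}
\sum_{v=1}^V\big(\bI_p-\Ph_{(v)}\big)\;\succeq\;t\,(\bI_p-\bP),
\end{equation}
except on an event whose probability is at most $\exp\{-pI_V(t)+O(\log p)\}$, where
\begin{equation}\label{eq:rate}
I_V(t)=\frac12\left\{\frac{\log(1/t)}{V-1}-\log\frac{V-t}{V-1}\right\}\;\geq\;\frac{(1-t)^2}{4(V-1)}.
\end{equation}
The left side of \eqref{eq:main} is observable, and the right side measures distance from the truth. We also show that $t$ cannot exceed one, that $I_V(t)$ is the exact worst-case rate, and that the largest admissible number of folds is $p$, up to logarithmic factors. To our knowledge, this is the first bound of this kind that holds on a single data set, with the sharp constant, and with no regularity condition on the estimator or the link.

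Section \ref{sec:methods} introduces the methods and the influence measure. The bound is given in Section \ref{sec:bound} and its sharpness is established in Section \ref{sec:sharp}. Section \ref{sec:apps} applies it to the choice of a method and of $K$, and Section \ref{sec:discussion} is a discussion. The longer proofs are in the Appendix.

\section{Dimension reduction methods and sample influence}\label{sec:methods}

Let $\{y_i,\x_i\}_{i=1}^n$ be independent copies of $(Y,\X)$. We write $\bQ=\bI_p-\bP$ and $q=p-K$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$.

\subsection{Equivariant methods}

A \textit{method} is a measurable rule that maps a sample to a subspace $\Sh$ of $\mathbb{R}^p$ of dimension at most $k$. The dimension may depend on the data, and $k$ need not equal $K$. We need one condition on the data and one on the method.

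\begin{condition}[Symmetry]\label{cond:sym}
$(Y,\bO\X)$ has the same distribution as $(Y,\X)$ for every orthogonal matrix $\bO$ that fixes each element of $\Sb$.
\end{condition}

\begin{condition}[Equivariance]\label{cond:eq}
For every orthogonal $\bO$, replacing each $\x_i$ by $\bO\x_i$ replaces $\Sh$ by $\bO\Sh$.
\end{condition}

Under \eqref{eq:model}, Condition \ref{cond:sym} holds for every link when $\X$ is spherically distributed, since $\bm{\beta}_j^\top\bO\X=\bm{\beta}_j^\top\X$. No moments are required. Elliptical predictors are treated in Corollary \ref{cor:ell}.

Condition \ref{cond:eq} says that the method has no preferred coordinates. It holds for OLS, ridge regression, SIR and SAVE. It also holds for SWAR, which computes the OLS slope $\widehat{\bb}_h$ in each of $H$ slices of the response and returns the leading eigenvectors of
\[
\widehat{\bR}=\sum_{h=1}^H w_h\widehat{\bb}_h\widehat{\bb}_h^\top .
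\]
The condition is preserved when weights, slices, trimmed observations or response transformations are chosen by any rotation invariant rule. It therefore covers the influence weighted estimators SWAR$_W$ and SWAR$_T$ of \citet{SWAR}.

\subsection{Sample influence for subspace estimators}

Partition the indices $1,\dots,n$ into $V\geq2$ fixed folds. Let $\Sh_{(v)}$ be the estimate computed without the $v$th fold, which we call a \textit{refit}, and let $\Ph_{(v)}$ be the projection onto it. We define the \textit{influence matrix} by
\begin{equation}\label{eq:J}
\bJ=\sum_{v=1}^V\big(\bI_p-\Ph_{(v)}\big),\qquad\text{so that}\qquad \bb^\top\bJ\bb=\sum_{v=1}^V\dist^2(\bb,\Sh_{(v)}).
\end{equation}
Let the full-sample estimate have orthonormal basis $\{\widehat{\bm{\gamma}}_j\}$ and projection $\Ph$. Its \textit{total influence} and its \textit{error} are
\[
J=\tr(\bJ\Ph)=\sum_{v}\sum_j\big\|(\bI_p-\Ph_{(v)})\widehat{\bm{\gamma}}_j\big\|^2,
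\qquad
L=\tr(\bQ\Ph)=\sum_j\big\|(\bI_p-\bP)\widehat{\bm{\gamma}}_j\big\|^2 .
\]
The distances in $J$ are those of \citet{Benasseni90}. The criterion of \citet{SWAR} takes $V=n$ and averages the same distances without squaring them. Section \ref{sec:sharp} shows that both changes are needed for a general guarantee. The error $L$ is the measure of false discovery used by \citet{Taeb20}. If all fits have dimension $K$, then
\begin{equation}\label{eq:frob}
L=\tfrac12\|\Ph-\bP\|_F^2,\qquad J=\tfrac12\sum_{v}\|\Ph-\Ph_{(v)}\|_F^2,
\end{equation}
so $L$ is the usual subspace loss and $J$ is a grouped jackknife statistic.

\section{The influence bound}\label{sec:bound}

The following theorem is our main result. Its proof is in Appendix \ref{ap:main}.

\begin{thm}\label{thm:main}
Suppose that Conditions \ref{cond:sym} and \ref{cond:eq} hold and that $1\leq k\leq q-2$. For $0<t<1$, let
\begin{equation}\label{eq:alpha}
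\alpha=(q/t)^{k+1}\exp\{-(q-1)I_V(t)\}.
\end{equation}
Then $\bJ\succeq t\bQ$ with probability at least $1-\alpha$. That is,
\begin{equation}\label{eq:alldirections}
\dist^2(\bb,\Sb)\leq\frac1t\sum_{v=1}^V\dist^2(\bb,\Sh_{(v)})\qquad\text{for all }\bb\in\mathbb{R}^p .
\end{equation}
On this event, $L\leq J/t$.
\end{thm}

By \eqref{eq:rate}, if $k$ and $K$ are fixed, $p\to\infty$ and $V=o(p/\log p)$, then
\[
L\leq\Big\{1+O\Big(\sqrt{V\log p/p}\,\Big)\Big\}\,J
\]
with probability tending to one. This is uniform over sample sizes, links and methods. For a numerical example, take $k=K=1$ and $V=5$. Then \eqref{eq:alpha} gives $\Pr(L>2J)<4\times10^{-6}$ when $p=1000$, and $\Pr(L>10J)<0.012$ when $p=100$. The polynomial factor in \eqref{eq:alpha} was chosen for simplicity, and \eqref{eq:exact} gives a smaller bound that can be evaluated by one-dimensional integration.

The idea of the proof is as follows. By symmetry, the part of a refit outside $\Sb$ is uniformly oriented, so it comes close to a given wrong direction with an exponentially small probability $\pi$. The refits share most of their data. However, each fold is absent from one of them, and this limits the probability that all of them come close to $\pi^{V/(V-1)}$. The extra factor $\pi^{1/(V-1)}$ remains after accounting for all wrong directions.

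Because \eqref{eq:alldirections} holds for all $\bb$ at once, only the refits need be equivariant. The direction that is finally reported can be chosen in any way, for example after inspecting summary plots.

\begin{remark}\label{rem:general}
The proof uses only the independence of the folds and the rotation invariance, within $\Sb^\perp$, of the law of each $\bQ\Sh_{(v)}$. Observations may therefore be dependent within folds. By conditioning on the responses, the folds may be slices. The response may also be absent, as in principal component analysis with isotropic noise. Finally, the theorem covers randomized methods that are equivariant in distribution, provided that each refit draws its own random numbers. An example is the span of the first-layer weights of a network with $k$ first-layer units, trained by gradient descent from an isotropic initialization.
\end{remark}

Now let $\X=\bm{\mu}+\Si^{1/2}\mathbf{Z}$, where $\mathbf{Z}$ is spherical and $\bm{\mu}$ and $\Si\succ0$ are unknown. A method is \textit{affine equivariant} if replacing each $\x_i$ by $\mathbf{A}\x_i+\bm{c}$, with $\mathbf{A}$ nonsingular, replaces $\Sh$ by $(\mathbf{A}^\top)^{-1}\Sh$. A method that satisfies Condition \ref{cond:eq} becomes affine equivariant when each fit first standardizes its predictors by their sample mean and covariance and then transforms the result back. Write $\dist_{\Si}^2(\bb,\mathcal{S})=\min_{\bm{s}\in\mathcal{S}}(\bb-\bm{s})^\top\Si(\bb-\bm{s})$.

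\begin{cor}\label{cor:ell}
Let $\X$ be elliptical as above, let \eqref{eq:model} hold and let the method be affine equivariant, with $1\leq k\leq q-2$. With probability at least $1-\alpha$,
\[
\dist_{\widehat{\Si}}^2(\bb,\Sb)\leq\frac{\kappa}{t}\sum_{v=1}^V\dist_{\widehat{\Si}}^2(\bb,\Sh_{(v)})
\]
for all $\bb$ and all $\widehat{\Si}\succ0$, where $\kappa$ is the condition number of $\Si^{-1/2}\widehat{\Si}\Si^{-1/2}$.
\end{cor}

\begin{proof}
Theorem \ref{thm:main} applied to $(Y,\mathbf{Z})$ gives the case $\widehat{\Si}=\Si$. Changing from $\Si$ to $\widehat{\Si}$ multiplies each squared distance by a factor between the extreme eigenvalues of $\Si^{-1/2}\widehat{\Si}\Si^{-1/2}$.
\end{proof}

For normal predictors and the sample covariance $\widehat{\Si}$, the factor $\kappa$ has a known bound. For $0<u<\sqrt{n-1}-\sqrt p$,
\[
\kappa\leq\left(\frac{\sqrt{n-1}+\sqrt p+u}{\sqrt{n-1}-\sqrt p-u}\right)^2
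\]
with probability at least $1-2e^{-u^2/2}$ \citep[Corollary 5.35]{Vershynin12}. In particular, $\kappa\to1$ in probability when $p/n\to0$.

For spherical predictors, the bound is computed as follows.
\begin{description}
\item[Step 1.] Choose $V$ and a level $\alpha_0$. Find $t$ such that \eqref{eq:alpha} is at most $\alpha_0$ for every value of $K$ under consideration.
\item[Step 2.] Run the method $V$ times, deleting one fold each time. Repeat every data-driven choice that is part of the method within each run.
\item[Step 3.] Form the influence matrix $\bJ$ in \eqref{eq:J}.
\item[Step 4.] For each unit vector $\bb$ of interest, report $\bb^\top\bJ\bb/t$ as an upper bound for the squared sine of its angle with $\Sb$.
\end{description}

\section{Sharpness of the bound}\label{sec:sharp}

In this section $\X\sim N_p(\bm{0},\bI_p)$ and the $\bm{\beta}_j$'s are orthonormal. We let $p\to\infty$ with $f$, $K$ and the law of $\varepsilon$ fixed. The folds are consecutive blocks of equal size $d=n/V$.

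\subsection{The constant}

Consider SWAR with fixed weights $w_h\geq0$ and a fixed partition $S_1,\dots,S_H$ of the range of $Y$, where $p_h=\Pr(Y\in S_h)>0$. Let $\bb_h$ and $\sigma_h^2$ be the population slope and residual variance in the $h$th slice. Put $\bR=\sum_hw_h\bb_h\bb_h^\top$ and let $\bR^+$ be its Moore--Penrose inverse. The next theorem is proved in Appendix \ref{ap:swar}.

\begin{thm}\label{thm:swar}
Suppose that $\E(Y^4)<\infty$, that $\bR$ has rank $K$ and that SWAR returns $K$ eigenvectors. If $p/n\to0$, $V\to\infty$ and $V\leq p$, then $nL/p$ and $nJ/p$ both converge in probability to
\begin{equation}\label{eq:s2}
s^2=\sum_{h=1}^H\frac{w_h^2\sigma_h^2}{p_h}\,\|\bR^+\bb_h\|^2 .
\end{equation}
\end{thm}

For $K=1$ and $w_h=p_h$, the value $s^2$ is the scalar factor in the asymptotic variance found by \citet{SWAR}. Whenever $s^2>0$ we have $J/L\to1$. Thus \eqref{eq:main} cannot hold with a fixed $t>1$, and the generality of Theorem \ref{thm:main} costs SWAR nothing to first order. Overlapping refits are needed for this. Already for a sample mean, the expected sum of squared changes is $V/(V-1)$ times the variance, so half samples lose a factor of two.

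\subsection{The confidence level}

The following result, proved in Appendix \ref{ap:rate}, shows that the rate in Theorem \ref{thm:main} is exact.

\begin{thm}\label{thm:rate}
Fix $V\geq2$, $k\geq1$ and $0<t<1$. Suppose that $Y$ has a continuous distribution and that $d\geq p$. Then
\[
\lim_{p\to\infty}\frac1p\log\sup\Pr(J<tL)=\lim_{p\to\infty}\frac1p\log\sup\Pr(\bJ\not\succeq t\bQ)=-I_V(t),
\]
where the suprema are over all methods that satisfy Condition \ref{cond:eq}.
\end{thm}

The least favourable method lets each fold propose a long list of directions and then searches for a direction on which the available folds agree.

\subsection{The number of folds}

The Efron--Stein inequality bounds the error on average for every $V$, including $V=n$.

\begin{prop}\label{prop:ES}
Under Conditions \ref{cond:sym} and \ref{cond:eq}, if all fits have dimension $k$, then $(1-k/q)\,\E(L)\leq2\,\E(J)$.
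\end{prop}

\begin{proof}
The matrix $\E(\Ph)$ commutes with every $\bO$ in Condition \ref{cond:sym}, so $\bQ\,\E(\Ph)=\{\E(L)/q\}\bQ$. Applying the Efron--Stein inequality to each entry of $\Ph$, as a function of the folds, gives
\[
2\,\E(J)=\sum_v\E\|\Ph-\Ph_{(v)}\|_F^2\geq\E\|\Ph-\E(\Ph)\|_F^2\geq\E\|\bQ\Ph-\bQ\,\E(\Ph)\|_F^2=\E(L)-\{\E(L)\}^2/q .
\]
It remains to use $L\leq k$.
\end{proof}

When there are many folds, however, $\E(J)$ can come entirely from rare samples. This happens for a simple procedure. Transforming the response can improve OLS in single-index models \citep{Garnham13}. Suppose that an analyst tries transformations $g_1,\dots,g_m$ in order, regressing $g_j(Y)$ on $\X$ through the origin. The analyst stops when the regression sum of squares reaches a threshold $c$, or when the list ends, and reports the span of the slope. We call this \textit{OLS with a transformation search}. It satisfies Condition \ref{cond:eq} and does not depend on the order of the observations.

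\begin{thm}\label{thm:fail}
Suppose that $Y$ has a continuous distribution and that $p(\log V)^3/V\to0$. There are nonrandom lists $g_1,\dots,g_m$ and thresholds $c$, depending on $n$, $p$ and $V$, such that OLS with a transformation search satisfies
\[
L\to1\qquad\text{and}\qquad J\to0\qquad\text{in probability.}
\]
\end{thm}

The proof is in Appendix \ref{ap:fail}. The estimate is asymptotically orthogonal to $\Sb$ and yet it appears stable, even though the search is repeated in each refit. The search selects a slope that is unusually long by chance, and the direction of a long vector is hard to move. A small fold is not enough to change the selection.

Theorems \ref{thm:main} and \ref{thm:fail} place the critical number of folds at $p$, up to logarithmic factors. Equivalently, one must delete at least about $n/p$ observations at a time. In particular, leave-one-out influence does not give such a bound once $n/(\log n)^3$ is much larger than $p$.

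\subsection{An example with unsquared influence}

Let $Y$ be continuous, and consider the method that returns the span of the predictor vector with the largest response. If $\log n=o(p)$, then $L\to1$. This is because the squared length of that vector is $O_P(\log n)$ within $\Sb$ and has a $\chi^2_q$ distribution outside it. Only one deletion changes the estimate, so its mean absolute sample influence, as defined by \citet{SWAR}, is at most one. In contrast, their influence function for SWAR contains the factor $\|\bQ\x\|$, and so has mean absolute value of order $\sqrt p$ when $s^2>0$. An unsquared criterion therefore rewards concentrating all influence in a few observations. Squaring corrects the ordering, since $J\to1$ for this method while $J=O_P(p/n)$ in Theorem \ref{thm:swar}.

\section{Some applications of the influence bound}\label{sec:apps}

\subsection{Choosing slices, weights and methods}

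Consider $m$ methods that satisfy Condition \ref{cond:eq} and return subspaces of dimension $k$. They may differ in the number of slices, the weights, the slope estimator or anything else. Let $L_j$ and $J_j$ be the error and the total influence of the $j$th method, let $L_{j,(v)}$ be the error of its $v$th refit, and let $\hat\jmath$ minimize $J_j$.

\begin{cor}\label{cor:select}
Suppose that Condition \ref{cond:sym} holds and that $1\leq k\leq q-2$.
\begin{enumerate}
\item[(i)] With probability at least $1-m\alpha$, we have $L_{\hat\jmath}\leq t^{-1}\min_jJ_j$. If $k=K$, then on the same event
\[
L_{\hat\jmath}\leq\frac2t\,\min_j\sum_{v=1}^V\big(L_j+L_{j,(v)}\big).
\]
\item[(ii)] In the setting of Theorem \ref{thm:swar}, suppose that $V\log(mp)=o(p)$ and that the list contains the SWAR estimator of that theorem. Then $nL_{\hat\jmath}/p\leq s^2+o_P(1)$.
\end{enumerate}
\end{cor}

\begin{proof}
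By a union bound, $L_j\leq J_j/t$ for all $j$ with probability at least $1-m\alpha$. This gives the first claim, and the second follows from \eqref{eq:frob} and the triangle inequality. For (ii), \eqref{eq:rate} allows us to take $t\to1$ with $m\alpha\to0$, and we then apply Theorem \ref{thm:swar}.
\end{proof}

Minimum influence is thus asymptotically at least as accurate as every fixed SWAR estimator on the list to which Theorem \ref{thm:swar} applies. Nothing beyond equivariance is assumed about the other candidates, and their number may be nearly exponential in $p/V$. By Theorem \ref{thm:fail}, this guarantee does not extend to an arbitrary number of folds.

\subsection{Choosing $K$}

Small influence shows that an estimate lies near $\Sb$, but not that it fills $\Sb$. We therefore count stable directions. Run the method with a generous value of $k$, and let $\widehat K$ be the number of eigenvalues of $\bJ$ that are smaller than $t$.

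\begin{cor}\label{cor:K}
Under the conditions of Theorem \ref{thm:main}, $\Pr(\widehat K>K)\leq\alpha$ and
\[
\Pr(\widehat K\neq K)\leq\alpha+\Pr\Big\{\sum_{v=1}^V\big\|(\bI_p-\Ph_{(v)})\bP\big\|^2\geq t\Big\}.
\]
\end{cor}

\begin{proof}
If $\bJ\succeq t\bQ$, then $\bJ$ has at least $q$ eigenvalues that are at least $t$, so $\widehat K\leq K$. If the displayed sum is less than $t$, then $\bb^\top\bJ\bb<t$ for every unit vector $\bb\in\Sb$. The Courant--Fischer theorem then gives $\widehat K\geq K$.
\end{proof}

Hence $\widehat K$ is a lower confidence bound for $K$ at every sample size. For fixed $V$, $t$ and $k$, it is consistent as $p\to\infty$ whenever $\|(\bI_p-\Ph_{(v)})\bP\|\to0$ in probability for each $v$. Neither a rate of convergence nor a null distribution for the method is needed.

\section{Discussion}\label{sec:discussion}

We have shown that, under the symmetry commonly assumed in dimension reduction, deletion influence is a confidence bound for the error of every equivariant method. This supports the proposal of \citet{SWAR} to tune by influence, with two changes. The distances should be squared, and the data should be deleted in fewer folds than there are predictors. The second change also reduces the computation from $n$ refits to $V$.

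The results have some limitations. The bound draws its strength from the dimension, and \eqref{eq:alpha} is of little use when $p$ is as small as ten. Coordinate-based methods such as the lasso do not satisfy Condition \ref{cond:eq}. Systematic contamination is not detected: if some observations are shifted by a common vector, then Theorem \ref{thm:main} applies only after $\Sb$ has been enlarged by that vector. We have not determined the logarithmic factors in the critical number of folds, and we have not carried out a simulation study.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}

We use the inequality of \citet{LW49} in the following form, which is a special case of Theorem 2.1 of \citet{Finner92}.

\begin{lem}\label{lem:LW}
Let $Z_1,\dots,Z_V$ be independent, and let $F_v\geq0$ be a function of $(Z_u)_{u\neq v}$. Then
\[
\E\prod_{v=1}^VF_v^{1/(V-1)}\leq\prod_{v=1}^V\{\E(F_v)\}^{1/(V-1)}.
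\]
\end{lem}

By conditioning on the $Z_u$'s and applying Jensen's inequality, the lemma remains true when each $F_v$ also uses its own independent random numbers, as in Remark \ref{rem:general}. Related entropy inequalities have been used to obtain tail bounds for functions of overlapping sets of variables \citep{Gavinsky15}, and to bound mutual information by average leave-one-out stability \citep{Feldman18}.

Identify $\Sb^\perp$ with $\mathbb{R}^q$. Let $\bm{\Pi}_v$ be the projection of $\mathbb{R}^q$ onto $\bQ\Sh_{(v)}$, which has rank at most $k$. Put
\[
\bM=\frac1V\sum_{v=1}^V(\bI_q-\bm{\Pi}_v),\qquad \tau=\frac tV,\qquad r=\frac{V}{V-1}.
\]
Since $\bQ$ is a contraction, $\dist(\bb,\Sh_{(v)})\geq\dist(\bQ\bb,\bQ\Sh_{(v)})$, and hence $\bb^\top\bJ\bb\geq V(\bQ\bb)^\top\bM(\bQ\bb)$. It therefore suffices to bound the probability of the event $\mathcal{F}=\{\lambda_{\min}(\bM)<\tau\}$.

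Let $U_j$ have the $\mathrm{Beta}((q-j)/2,\,j/2)$ distribution. This is the law of the squared distance from a uniform unit vector in $\mathbb{R}^q$ to a fixed subspace of dimension $j$. Fix a unit vector $\ww\in\mathbb{R}^q$ and let $A_v=\ww^\top(\bI_q-\bm{\Pi}_v)\ww$. By Conditions \ref{cond:sym} and \ref{cond:eq}, the law of $\bm{\Pi}_v$ is invariant under orthogonal conjugation. The law of $A_v$ is therefore unchanged if $\ww$ is replaced by an independent uniform unit vector, and so $A_v$ is stochastically at least as large as $U_k$. Also, $A_v$ does not depend on the $v$th fold.

Let $0\leq a<(q-k)/2$. The arithmetic--geometric mean inequality gives $\ww^\top\bM\ww\geq\prod_vA_v^{1/V}$. Lemma \ref{lem:LW} with $F_v=A_v^{-a}$ then gives
\begin{equation}\label{eq:negmoment}
\E\big\{(\ww^\top\bM\ww)^{-ar}\big\}\leq\E\prod_{v=1}^VA_v^{-a/(V-1)}\leq\big\{\E(U_k^{-a})\big\}^{r}.
\end{equation}
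This holds for every $\ww$, so it also holds when $\ww$ is uniform and independent of the data.

On $\mathcal{F}$, let $\bm{u}$ be a unit eigenvector for the smallest eigenvalue of $\bM$. Because $\bM\preceq\bI_q$,
\[
\ww^\top\bM\ww\leq\tau+(1-\tau)\{1-(\bm{u}^\top\ww)^2\}.
\]
Given the data, the term in braces has the law of $U_1$. Restricting the first expectation in \eqref{eq:negmoment} to $\mathcal{F}$, we obtain
\begin{equation}\label{eq:exact}
\Pr(\mathcal{F})\leq\frac{\{\E(U_k^{-a})\}^{r}}{\E\big[\{\tau+(1-\tau)U_1\}^{-ar}\big]},\qquad 0\leq a<\frac{q-k}{2}.
\end{equation}

It remains to simplify \eqref{eq:exact}. Take $a=(q-k-2)/2$. Since $\Gamma(x+s)/\Gamma(x)\leq(x+s)^s$ for $x,s>0$,
\[
\E(U_k^{-a})=\frac{\Gamma(q/2)}{\Gamma((q-k)/2)\,\Gamma(k/2+1)}\leq\frac{(q/2)^{k/2}}{\Gamma(k/2+1)}\leq q^{k/2}.
\]
As $r\leq2$, the numerator of \eqref{eq:exact} is at most $q^k$. Next let $y=t(V-1)/(V-t)\in(0,1)$, so that $\tau+(1-\tau)y=t$. Since $q\geq3$, the beta function satisfies $B((q-1)/2,1/2)\leq B(1,1/2)=2$. Hence
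\[
\Pr(U_1\leq y)\geq\frac12\int_0^yx^{(q-3)/2}\,dx\geq\frac{y^{(q-1)/2}}{q},
\]
and the denominator of \eqref{eq:exact} is at least $t^{-ar}y^{(q-1)/2}/q$. Writing $a=(q-1)/2-(k+1)/2$, we conclude that
\[
\Pr(\mathcal{F})\leq q^{k+1}\,t^{-(k+1)r/2}\,(t^r/y)^{(q-1)/2}\leq(q/t)^{k+1}e^{-(q-1)I_V(t)},
\]
because $t^r/y=t^{1/(V-1)}(V-t)/(V-1)=e^{-2I_V(t)}$. This proves that $\bJ\succeq t\bQ$ with probability at least $1-\alpha$. Taking the trace against $\Ph$ gives $J\geq tL$.

The inequality in \eqref{eq:rate} follows from $\log\{(V-t)/(V-1)\}\leq(1-t)/(V-1)$ and $\log(1/t)\geq(1-t)+(1-t)^2/2$.\qed

\section{Proof of Theorem \ref{thm:swar}}\label{ap:swar}

Let $\tilde{\x}_i=(1,\x_i^\top)^\top$ and $\bM_h=\E\{\tilde{\x}_i\tilde{\x}_i^\top I(y_i\in S_h)\}$. The vector $\bQ\x_i$ is independent of $(y_i,\bP\x_i)$. Hence $\bM_h$ is block diagonal with respect to $(1,\bP\x_i)$ and $\bQ\x_i$. Its second block is $p_h\bI_q$. Its first block does not depend on $p$, and it is positive definite because $\bP\x_i$ has a density on $\Sb$ given $y_i\in S_h$. It follows that $\bb_h\in\Sb$, and that the population residual $r_i$ of observation $i$ in its own slice is a function of $(y_i,\bP\x_i)$.

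Stack the $H$ population intercepts and slopes in a vector $\bm{\theta}$, and put $\bM=\mathrm{diag}(\bM_1,\dots,\bM_H)$. For the $v$th fold, let $\Mh_v$ be the block diagonal matrix and $\bm{\xi}_v$ the stacked vector whose $h$th blocks are
\[
\frac1n\sum_{i\in\text{fold }v}\tilde{\x}_i\tilde{\x}_i^\top I(y_i\in S_h)
\qquad\text{and}\qquad
\frac1n\sum_{i\in\text{fold }v}\tilde{\x}_ir_iI(y_i\in S_h),
\]
respectively. Put $\Mh=\sum_v\Mh_v$ and $\bm{\xi}=\sum_v\bm{\xi}_v$. The summands of $\bm{\xi}_v$ are centred and $\E(Y^4)<\infty$, so
\[
\E\|\bm{\xi}\|^2=\sum_v\E\|\bm{\xi}_v\|^2=O(p/n).
\]
The vectors $\tilde{\x}_iI(y_i\in S_h)$ have bounded sub-Gaussian norm, so $\|\Mh-\bM\|=o_P(1)$. The $d\times p$ predictor matrix of a fold has norm at most $\sqrt d+3\sqrt p$, except with probability $2e^{-2p}$. For these two facts, see \citet[Remark 5.40 and Corollary 5.35]{Vershynin12}. Since $V\leq p$, a union bound gives $\max_v\|\Mh_v\|=O_P(1/V+p/n)=o_P(1)$.

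Let $\bm{e}=\widehat{\bm{\theta}}-\bm{\theta}$ and $\bm{e}_v=\widehat{\bm{\theta}}-\widehat{\bm{\theta}}_{(v)}$. The normal equations give
\[
\bm{e}=\Mh^{-1}\bm{\xi},\qquad \bm{e}_v=(\Mh-\Mh_v)^{-1}(\bm{\xi}_v-\Mh_v\bm{e}).
\]
Moreover, $\sum_v\|\Mh_v\bm{e}\|^2\leq(\max_v\|\Mh_v\|)\,\bm{e}^\top\Mh\bm{e}=o_P(p/n)$. Therefore
\begin{equation}\label{eq:linear}
\|\bm{e}-\bM^{-1}\bm{\xi}\|^2=o_P(p/n),\qquad\sum_v\|\bm{e}_v-\bM^{-1}\bm{\xi}_v\|^2=o_P(p/n).
\end{equation}

Let $\Phi$ map a coefficient vector to the projection onto the $K$ leading eigenvectors of the corresponding SWAR matrix. The gap after the $K$th eigenvalue of $\bR$ is fixed and positive. By the contour integral formula for spectral projections, $\Phi$ has bounded first and second derivatives, in Frobenius norm, on a ball around $\bm{\theta}$. Neither the radius nor the bounds depend on $p$. If the slopes are perturbed by $\bm{\Delta}_1,\dots,\bm{\Delta}_H$, the derivative at $\bm{\theta}$ is
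\[
\Phi'[\bm{\Delta}]=\mathbf{A}+\mathbf{A}^\top,\qquad\mathbf{A}=\sum_hw_h\bQ\bm{\Delta}_h(\bR^+\bb_h)^\top,
\]
and $\|\Phi'[\bm{\Delta}]\|_F^2=2\|\mathbf{A}\|_F^2$. Since $\|\bm{e}\|+\max_v\|\bm{e}_v\|=o_P(1)$, we have $\Ph-\bP=\Phi'[\bm{e}]+o_P(1)\|\bm{e}\|$. Likewise, $\Ph-\Ph_{(v)}=\Phi'[\bm{e}_v]+o_P(1)\|\bm{e}_v\|$ uniformly in $v$.

Put $\bm{\eta}_i=r_i\sum_hI(y_i\in S_h)(w_h/p_h)\bR^+\bb_h$ and $\mathbf{A}_v=n^{-1}\sum_{i\in\text{fold }v}\bQ\x_i\bm{\eta}_i^\top$. Combining these expansions with \eqref{eq:frob} and \eqref{eq:linear} gives
\[
L=\Big\|\sum_v\mathbf{A}_v\Big\|_F^2+o_P(p/n),\qquad J=\sum_v\|\mathbf{A}_v\|_F^2+o_P(p/n).
\]
Condition on the $\bm{\eta}_i$'s, which are independent of the $\bQ\x_i$'s. Each of the two leading terms is then a sum of $q$ independent copies of a nonnegative Gaussian quadratic form, one for each coordinate of $\Sb^\perp$. In both cases the form has mean $n^{-2}\sum_i\|\bm{\eta}_i\|^2$, and its variance is at most twice the square of its mean. By Chebyshev's inequality, both terms equal $\{1+o_P(1)\}\,qn^{-2}\sum_i\|\bm{\eta}_i\|^2$. Finally, $n^{-1}\sum_i\|\bm{\eta}_i\|^2\to\E\|\bm{\eta}_1\|^2=s^2$ in probability.\qed

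\section{Proof of Theorem \ref{thm:rate}}\label{ap:rate}

Since $J<tL$ implies $\bJ\not\succeq t\bQ$, the upper bounds follow from Theorem \ref{thm:main}. It remains to construct methods that return a line and satisfy $\Pr(J<tL)\geq\exp\{-pI_V(t)-o(p)\}$.

\subsection{Random transformations}\label{ap:device}

As $Y$ is continuous, we can cut the real line into finitely many intervals such that the $n$ responses fall in different intervals with probability at least $1-1/p$. Call this event $\mathcal{A}$. Let $g_1,g_2,\dots$ be step functions whose values on the intervals are independent $N(0,1)$ variables, independent of the data. Given data in $\mathcal{A}$, the values $g_j(y_i)$ are independent $N(0,1)$ variables.

The methods in this appendix and the next use the same functions in all fits, and they satisfy Condition \ref{cond:eq} for every realization of these functions. If an event has probability at least $\pi$ on average over the functions, then it has probability at least $\pi$ for some realization. Fixing that realization gives a nonrandom method.

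\subsection{The least favourable method}

Fix $t'\in(0,t)$ and $\epsilon>0$. Define $\rho\in(0,1)$ by $t'=(1-\rho)/\{1+(V-2)\rho\}$, and let
\[
D_j=(1-\rho)^{j-1}\{1+(j-1)\rho\},\qquad j=0,1,\dots,V.
\]
This is the determinant of the $j\times j$ correlation matrix with all off-diagonal entries equal to $\rho$. The function $j\mapsto\log D_j$ is concave and vanishes at zero, so
\begin{equation}\label{eq:concave}
D_j\geq D_{V-1}^{\,j/(V-1)},\qquad 0\leq j\leq V-1.
\end{equation}
Direct calculation also gives
\begin{equation}\label{eq:detratio}
\frac{1+(V-1)\rho}{1+(V-2)\rho}=\frac{V-t'}{V-1},\qquad
\frac{D_V}{D_{V-1}^{V/(V-1)}}=(t')^{1/(V-1)}\,\frac{V-t'}{V-1}=e^{-2I_V(t')}.
\end{equation}
Put $m=\big\lceil D_{V-1}^{-p/\{2(V-1)\}}e^{-\epsilon p}\big\rceil$.

The method divides its input into consecutive blocks of $d$ observations, so that the blocks are the available folds. From each block it computes a list of $m$ unit vectors by normalizing
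\[
\Big(\sum_i\x_i\x_i^\top\Big)^{-1/2}\sum_i\x_i\,g_j(y_i),\qquad j=1,\dots,m,
\]
where the sums are over the block. The inverse exists almost surely because $d\geq p$. Call a tuple of unit vectors a \textit{cluster} if all its pairwise inner products lie in $[\rho,\rho+1/p]$. The method finds the lexicographically first cluster consisting of one vector from each available list, and returns the span of its sum. If there is no such cluster, it returns the span of the first vector of the first list. This method satisfies Condition \ref{cond:eq}.

Condition on data in $\mathcal{A}$. The $Vm$ vectors in the lists are then independent and uniform on the unit sphere of $\mathbb{R}^p$. For fixed $j$, the off-diagonal entries of the Gram matrix $\mathbf{C}$ of $j$ such vectors have density
\[
\frac{\Gamma(p/2)^j}{\Gamma_j(p/2)}\,(\det\mathbf{C})^{(p-j-1)/2},
\]
where $\Gamma_j$ is the multivariate gamma function \citep[Section 5.1]{Muirhead82}. The leading constant is $e^{O(\log p)}$. By rotation invariance, the conditional law of $\mathbf{C}$ given the first $l$ vectors depends only on their Gram matrix, and its density is the ratio of two such expressions. Thus, given a cluster of size $l\geq0$, the probability that $j-l$ further independent vectors extend it to a cluster of size $j$ is
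\begin{equation}\label{eq:extend}
(D_j/D_l)^{p/2}\,e^{O(\log p)},
\end{equation}
uniformly over the given cluster.

Fix one index in each of the $V$ lists, and condition on the chosen vectors forming a cluster. For each $v$, deleting the $v$th vector leaves a cluster across the other $V-1$ lists. Any competing cluster across these lists shares exactly $l$ indices with it, for some $0\leq l\leq V-2$. By \eqref{eq:extend}, the definition of $m$ and \eqref{eq:concave}, the expected number of competitors is at most
\[
\sum_{l=0}^{V-2}\binom{V-1}{l}(m-1)^{V-1-l}\Big(\frac{D_{V-1}}{D_l}\Big)^{p/2}e^{O(\log p)}
\leq\sum_{l=0}^{V-2}\Big(\frac{D_{V-1}^{\,l/(V-1)}}{D_l}\Big)^{p/2}e^{-\epsilon p+O(\log p)}\to0 .
\]
Hence, with conditional probability tending to one, there is no competitor for any $v$.

Let $\mathcal{C}$ be the event that some choice of indices gives a cluster of size $V$ with no competitor for any $v$. At most one choice can have this property, so $\mathcal{C}$ is a disjoint union of $m^V$ events. By \eqref{eq:extend} and \eqref{eq:detratio}, its probability, given data in $\mathcal{A}$, is at least
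\[
\{1-o(1)\}\,m^VD_V^{p/2}e^{-O(\log p)}\geq\exp\{-pI_V(t')-V\epsilon p-O(\log p)\}.
\]

On $\mathcal{C}$, the full-sample estimate is spanned by the sum of the $V$ vectors in the cluster. The $v$th refit is spanned by the same sum without its $v$th term. By \eqref{eq:detratio}, the squared cosine between them is
\[
\frac{(V-1)\{1+(V-1)\rho\}}{V\{1+(V-2)\rho\}}+O(1/p)=1-\frac{t'}{V}+O(1/p),
\]
so $J=t'+O(1/p)$. The event $\mathcal{C}$ is invariant under a common rotation of all lists. Given $\mathcal{C}$, the estimated line is therefore uniformly distributed, and $1-L$ has mean $K/p$. Since $t'<t$, we have $J<tL$ with conditional probability tending to one. Fixing a realization of the $g_j$'s as in Appendix \ref{ap:device}, we obtain
\[
\liminf_{p\to\infty}\frac1p\log\sup\Pr(J<tL)\geq-I_V(t')-V\epsilon .
\]
The result follows on letting $\epsilon\downarrow0$ and $t'\uparrow t$.\qed

\section{Proof of Theorem \ref{thm:fail}}\label{ap:fail}

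Put $\ell=\log V$, and choose the threshold $c$ such that $c/p\to\infty$ and $c\ell^3/V\to0$. We first use the infinite random list $g_1,g_2,\dots$ of Appendix \ref{ap:device}. Below, $C$ denotes an absolute constant.

Let $\bG=\sum_i\x_i\x_i^\top$ and $\bH_v=\bG^{-1/2}\big(\sum_{i\in\text{fold }v}\x_i\x_i^\top\big)\bG^{-1/2}$, so that $\sum_v\tr(\bH_v)=p$. Since $n\geq V$, we have $p/n\to0$. With probability tending to one, the event $\mathcal{A}$ holds, the eigenvalues of $\bG$ lie in $[n/2,2n]$, and
\begin{equation}\label{eq:trace}
\max_v\tr(\bH_v)\leq Cp\ell/V\leq1/2 .
\end{equation}
Here \eqref{eq:trace} follows from $\Pr(\chi^2_{dp}>2dp+6\ell)\leq V^{-2}$ and a union bound. We condition on data with these three properties. All subsequent bounds are uniform over such data.

\textit{One transformation.} Let $\bb$ and $\bb_v$ be the OLS slopes for a single $g_j$, with and without the $v$th fold, and let $T$ and $T_v$ be the regression sums of squares. The slopes are centred and jointly normal, with
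\[
\mathrm{Var}(\bb)=\mathrm{Cov}(\bb_v,\bb)=\bG^{-1},\qquad\mathrm{Var}(\bb_v)=\bG^{-1/2}(\bI_p-\bH_v)^{-1}\bG^{-1/2}.
\]
Put $\zz=\bG^{1/2}\bb$ and $\zz_v=(\bI_p-\bH_v)^{1/2}\bG^{1/2}\bb_v$, so that $T=\|\zz\|^2$ and $T_v=\|\zz_v\|^2$. Both vectors are standard normal, and their cross-covariance $(\bI_p-\bH_v)^{1/2}$ is symmetric. Hence $(T,T_v)$ is exchangeable. We may also write $\zz_v=(\bI_p-\bH_v)^{1/2}\zz+\bH_v^{1/2}\bm{\zeta}$, with $\bm{\zeta}$ standard normal and independent of $\zz$. This gives
\begin{equation}\label{eq:Tdiff}
T_v-T=-\zz^\top\bH_v\zz+2\zz^\top(\bI_p-\bH_v)^{1/2}\bH_v^{1/2}\bm{\zeta}+\bm{\zeta}^\top\bH_v\bm{\zeta}.
\end{equation}

For large $p$, the logarithm of the $\chi^2_p$ density has derivative in $[-1/2,-1/4]$ on $[c-1,\infty)$. The hazard rate of $T$ therefore lies in $[1/4,1/2]$ on that interval. Given $T\geq c$, each of the following four bounds fails with probability at most $2V^{-2}$:
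\[
T\leq c+8\ell,\qquad \zz^\top\bH_v\zz\leq8\ell\,T\tr(\bH_v)/p,\qquad\bm{\zeta}^\top\bH_v\bm{\zeta}\leq8\ell\tr(\bH_v),
\]
\[
\big|2\zz^\top(\bI_p-\bH_v)^{1/2}\bH_v^{1/2}\bm{\zeta}\big|\leq4(\ell\,\zz^\top\bH_v\zz)^{1/2}.
\]
The first follows from the hazard rate and the last from the normal tail bound. For the other two, note that $\sqrt p\,\zz/\|\zz\|$ is uniform on a sphere and independent of $T$. The even moments of its coordinates are at most those of $N(0,1)$. If $\bm{a}$ is this vector or $\bm{\zeta}$, then diagonalizing $\bH_v$ and using convexity gives $\E\exp[\bm{a}^\top\bH_v\bm{a}/\{4\tr(\bH_v)\}]\leq\sqrt2$, and Markov's inequality applies.

By \eqref{eq:trace}, these bounds give $\ell\,\zz^\top\bH_v\zz\leq C(c+\ell)\ell^3/V\to0$ and $\bm{\zeta}^\top\bH_v\bm{\zeta}\leq Cp\ell^2/V\to0$. It follows from \eqref{eq:Tdiff} that there is a nonrandom sequence $\delta\to0$ such that
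\begin{equation}\label{eq:smallmove}
\Pr\big(|T_v-T|>\delta,\ T\geq c\big)\leq8V^{-2}\Pr(T\geq c)\qquad\text{for all }v .
\end{equation}

\textit{All fits select the same transformation.} Call a transformation \textit{borderline} if, for some $v$, exactly one of $T$ and $T_v$ is at least $c$. In that case either $|T-c|\leq\delta$, or for some $v$ we have both $|T_v-T|>\delta$ and $\max(T,T_v)\geq c$. The hazard rate bound, \eqref{eq:smallmove} and exchangeability give
\[
\Pr(\text{borderline})\leq\big(e^{\delta/2}-e^{-\delta/2}+16/V\big)\Pr(T\geq c)=o(1)\Pr(T\geq c).
\]
Let $N$ be the index selected on the full sample. It is geometric with mean $1/\Pr(T\geq c)$. By Wald's identity, the expected number of borderline transformations among $g_1,\dots,g_N$ tends to zero. With probability tending to one, all $V$ refits therefore select $g_N$.

\textit{Influence and error.} Now let $\bb$ and $\bb_v$ be the slopes for $g_N$. Their law is the one above, conditioned on $T\geq c$. Before conditioning, $\bG^{1/2}(\bb_v-\bb)$ is independent of $\zz$, so the conditioning does not change its law. Its covariance is $(\bI_p-\bH_v)^{-1}-\bI_p$, whose trace is at most $2\tr(\bH_v)$ by \eqref{eq:trace}. The squared sine of the angle between $\bb$ and $\bb_v$ is at most
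\[
\|\bb_v-\bb\|^2/\|\bb\|^2\leq4\,\|\bG^{1/2}(\bb_v-\bb)\|^2/c .
\]
The sum of these bounds over $v$ has expectation at most $8p/c\to0$. Together with the previous step, this shows that $J\to0$ in probability.

The direction of $\zz$ is still uniform given $T\geq c$, and $\|\bb\|^2\geq\|\zz\|^2/(2n)$. Hence
\[
\E(1-L)=\E\big(\|\bP\bb\|^2/\|\bb\|^2\big)\leq2n\tr(\bP\bG^{-1})/p\leq4K/p\to0 .
\]
Finally, truncate the list at a length $m$ with $m\Pr(T\geq c)\to\infty$, so that $\Pr(N>m)\to0$. There is then a sequence $\epsilon\to0$ such that $\Pr(J\leq\epsilon,\ L\geq1-\epsilon)\geq1-\epsilon$, on average over the data and the $g_j$'s. Fixing a realization of the $g_j$'s as in Appendix \ref{ap:device} completes the proof.\qed

\end{document}
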